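# Dynamic Provisioning in Multi-Tier Supply Networks with Indivisible Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Servers depend on cooling and power equipment, which in turn depends on generators. Machines at every tier are costly to start and are shared by many consumers. We study online cost minimization in such networks. We assume that dependencies are acyclic, with $D$ tiers, and that each service is produced by one type of indivisible machine or bought on a spot market. Demands, prices, running costs and per-machine consumption may vary arbitrarily over time.

With unlimited fleets, we prove that the optimal competitive ratio over networks of depth $D$ is $\Theta(D^2)$. A deterministic algorithm achieves $4D^2-1$, whatever the prices, the capacities and the number of machine types. No randomized algorithm improves the order, even with a fixed finite look-ahead.

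With finite fleets, we find the exact amount of spare equipment needed. A ratio depending only on $D$ is achievable when the online fleets are $D$ times the offline fleets, and is impossible when they are $D-1$ times as large.

For a hybrid data center with identical generators and any number of different server pools with additive convex power demands, we obtain a price-independent ratio of 14. This uses twice the offline number of generators, or no extra generators if they can already power the whole site.

## 1. Introduction

A data center that produces its own power decides both how much energy to consume and how to supply it. Tu, Lu, Chen and Sitaraman [17] formulated this joint problem for identical servers and identical generators. Their online algorithm schedules the servers against the grid price and then schedules the generators against the resulting demand. Without look-ahead, it has competitive ratio at most

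$$\frac{2P_{\max}}{c_o+c_m/L}\left[1+2\,\frac{P_{\max}-c_o}{P_{\max}}\right],$$

where $P_{\max}$ is the highest grid price, and $c_o$, $c_m$ and $L$ are a generator's incremental cost, running cost and capacity. This bound grows without limit in $P_{\max}$. They left heterogeneous equipment as an open direction.

Servers and generators are two links in a longer chain. Many kinds of servers share racks and air handlers, these share chillers and power converters, and all of them share generators. A machine kept on to avoid a future startup looks like real demand to its suppliers, which hedge against it in turn. A tier-by-tier analysis multiplies the losses, giving a bound exponential in the number of tiers. Treating the whole system as a generic convex problem gives a bound linear in the number of machine types, and that bound assumes divisible machines [2, 15].

We determine how much the lack of future information costs in such a network.

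**Online and Offline Algorithms.** An offline algorithm sees the whole input. An online algorithm with look-ahead $w$ decides in slot $t$ from the inputs up to slot $t+w$. It is *$\rho$-competitive* if, on every input fixed in advance, its expected cost is at most $\rho$ times the offline optimum plus a constant that may depend on the network. Our algorithms are deterministic and need neither look-ahead nor an additive constant. Our lower bounds allow randomization, any fixed $w$, and the constant.

**Our Contributions.** The first two results concern acyclic networks with one machine type per service. They are summarized in Table 1.

- With unlimited fleets, the optimal ratio at depth $D$ is $\Theta(D^2)$, for both deterministic and randomized algorithms (Theorems 2 and 3). Our algorithm, **CASCADE**, coordinates the tiers through internal payments.
- With finite fleets, $D$-fold over-provisioning is necessary and sufficient for a ratio that depends only on $D$ (Theorems 1 and 2).
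- The ratio remains independent of network size and prices if each service has a bounded number of alternative producers, although our bound is then exponential in $D$ (Theorem 4).
- We obtain a ratio of 14 for hybrid data centers with heterogeneous server pools whose power demands add, provided the generator fleet is doubled or can carry the whole load (Theorem 5).

| Online fleets | Deterministic upper bound | Randomized lower bound |
|---|---|---|
| Unlimited, as are the offline fleets | $4D^2-1$ | $\Omega(D^2)$ |
| $(2D-1)\times$ offline | $4D^2-1$ | $\Omega(D^2)$ |
| $D\times$ offline | $D^3+D^2+D$ | $\Omega(D^2)$ |
| $(D-1)\times$ offline, $D\ge2$ | none | unbounded |

*Table 1: Worst-case competitive ratios over networks of depth $D$.*

## 2. The Network Cost Minimization Problem

### 2.1 Model Assumptions

Time is divided into slots $t=1,\dots,T$.

**Machine model.** There are finitely many machine types. Type $j$ has a startup cost $\beta_j>0$ and a fleet size $N_j\in\{1,2,\dots\}\cup\{\infty\}$. An active machine of type $j$ supplies up to one unit of *service $j$* and costs $c_j(t)\ge0$ in slot $t$. Unit capacity is only a choice of scale for each service.

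**Dependency model.** Type $j$ belongs to a tier $\ell(j)\in\{1,\dots,D\}$, and $D$ is the *depth*. In slot $t$, each active machine of type $i$ consumes $A_{ij}(t)\ge0$ units of service $j$. We require $A_{ij}(t)=0$ unless $\ell(i)<\ell(j)$. A type may consume many services, and a service may have many consumers.

**Demand model.** Service $j$ has external demand $a_j(t)\ge0$. If $x_i$ machines of each type $i$ are active, its total demand is

$$e_{j,t}(x)=a_j(t)+\sum_i A_{ij}(t)\,x_i .$$

**Market model.** Any shortfall in service $j$ is bought at price $p_j(t)\ge0$. We allow $p_j(t)=\infty$, which forbids a shortfall, and $c_j(t)=\infty$, which models an outage. We set $\infty\cdot0=0$.

### 2.2 Problem Formulation

The operating cost of configuration $x$ in slot $t$ is

$$f_t(x)=\sum_j\Big(c_j(t)\,x_j+p_j(t)\,[e_{j,t}(x)-x_j]^+\Big).$$

A schedule $\boldsymbol x$ is a sequence of nonnegative integer vectors with $x(0)=0$. Its operating and switching costs are

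$$\mathrm{Op}(\boldsymbol x)=\sum_t f_t(x(t)),\qquad \mathrm{Sw}(\boldsymbol x)=\sum_{t,j}\beta_j\,[x_j(t)-x_j(t-1)]^+ .$$

The problem is to minimize $\mathrm{Cost}=\mathrm{Op}+\mathrm{Sw}$ subject to $x_j(t)\le N_j$. We write OPT for the minimum and consider only inputs for which it is finite. The tiers, startup costs and fleet sizes are known in advance, while $a,A,c,p$ arrive online.

An online algorithm has *headroom $K$* if it keeps $x_j(t)\le KN_j$ and is compared with OPT for fleets $N_j$. When all fleets are unlimited, headroom is irrelevant and both sides have the same feasible schedules.

## 3. The Benefit of Spare Machines

Suppose many consumers share one supplier, and the offline schedule keeps just enough of them on to fill it. An online algorithm does not know which consumers to keep. It faces a paging problem whose competitive ratio grows with the number of consumers, and to escape it the algorithm needs slightly more capacity. Because machines are indivisible, it must run a second supplier.

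At the next tier, the same argument forces slightly more than twice the offline capacity, which means three machines. Each tier adds one more.

**Theorem 1.** *For every $D\ge2$ and every $\rho$, there is a network of depth $D$, with all $N_j=1$, on which no randomized online algorithm with headroom $D-1$ and a fixed finite look-ahead is $\rho$-competitive.*

*Proof.* See Appendix A. ∎

The network is a tree with fixed coefficients and no running costs. The next section shows that headroom $D$ suffices for every network of depth $D$.

## 4. Online Algorithms for Supply Networks

### 4.1 Slices and Internal Payments

We adopt two ideas from [13, 17]. Demand is cut into unit slices, and each slice keeps a bounded account of the gains and losses from running its machine. We add two features: slices pay their suppliers, and one slice can run several machines while paying for only one.

Fix an integer $K$. Type $j$ has *slices* $s=(j,k)$ for integers $1\le k\le N_j$. Put $K_s=1$ in tier 1 and $K_s=K$ elsewhere. Slice $s$ has a *level* $h_s\in\{0,\dots,K_s\}$ and a *credit* $R_s\in[0,K_s\beta_j]$, both initially zero.

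The levels define the configuration $x_j=\sum_k h_{(j,k)}$. A slice is *open* if its level is positive, and $n_j$ denotes the number of open slices of type $j$. Suppressing $t$, define an internal price and a nominal demand:

$$q_j=\begin{cases}p_j,&\text{if } e_j(x)>x_j,\\0,&\text{otherwise,}\end{cases}\qquad\qquad W_j=a_j+\sum_iA_{ij}\,n_i .$$

The price responds to all active machines, whereas the nominal demand counts each open slice once. The income and expense rates of slice $s=(j,k)$ are

$$\mathrm{in}_s=q_j\min\{1,[W_j-k+1]^+\},\qquad \mathrm{out}_s=\mathbf 1[h_s\ge1]\Big(c_j+\sum_mA_{jm}\,q_m\Big).\tag{1}$$

### 4.2 Online Algorithm CASCADE

**Algorithm 1: CASCADE$(K)$ in slot $t$.**

1. Starting from the current levels and credits, simulate one unit of continuous time under the following rules.
   - Each credit $R_s$ changes at rate $\mathrm{in}_s-\mathrm{out}_s$. Credit in excess of $K_s\beta_j$ is discarded.
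   - When $R_s$ reaches $(h_s+1)\beta_j$, increase $h_s$ by one.
   - When $R_s$ reaches $(h_s-1)\beta_j$, decrease $h_s$ by one.
   - After a level changes, recompute the rates (1).
2. Among the configurations visited, output one that minimizes $f_t$.
3. Carry the final levels and credits into the next slot.

If the slot has infinite prices or running costs, replace them by a number $P$. Try $P=1,2,4,\dots$, each time from the same starting state, until the output has finite true cost. Appendix B shows that the simulation and this search both terminate.

**Theorem 2.** *Let $D\le K\le2D-1$. On every network of depth $D$, CASCADE$(K)$ has headroom $K$. For every schedule $\boldsymbol x^*$ within the fleet sizes, its output $\boldsymbol x^{\rm on}$ satisfies*

$$\mathrm{Cost}(\boldsymbol x^{\rm on})\le\Big(D+1+\frac{D^2}{K-D+1}\Big)\Big(\mathrm{Op}(\boldsymbol x^*)+K\,\mathrm{Sw}(\boldsymbol x^*)\Big).$$

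*In particular, its competitive ratio is at most $4D^2-1$ for $K=2D-1$, and at most $D^3+D^2+D$ for $K=D$.*

*Proof.* See Appendix B. ∎

The proof follows the credit. It enters only through external demand and moves only to higher tiers, so each unit pays for startups at most $D$ times. The credit that enters, less the credit discarded, certifies a lower bound on the offline cost.

The danger is that almost all of it is discarded. Above tier 1, this happens only at level $K$. Credit enters at level one and gains, on average, at most one level per tier. A cap linear in $D$ therefore limits the fraction lost.

### 4.3 A Matching Lower Bound

**Theorem 3.** *For every $D\ge34$, there is a network of depth at most $D$ on which no randomized online algorithm with a fixed finite look-ahead has competitive ratio below $D^2/2176$. This holds even if the online fleets are unlimited and the offline schedule uses at most one machine of each type.*

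*Proof.* See Appendix C. ∎

Half of the tiers use the construction of Theorem 1 to force $\Omega(D)$ online machines where one offline machine suffices. The other half make the algorithm move this inflated supply $\Omega(D)$ times as often as necessary. The networks are very large, and we have not optimized the constant.

### 4.4 Several Producers per Service

Suppose now that each service in tier $\ell$ is produced by up to $b_\ell\ge1$ types, all in that tier. Each type still produces a single service, with capacity $L_j>0$ per machine. The shortfall is measured against the total supply $\sum_jL_jx_j$ of the service's producers.

**Theorem 4.** *Let $B=b_1+b_1b_2+\dots+b_1b_2\cdots b_D$. There is a deterministic $(2B+1)^2$-competitive algorithm with headroom $2B+1$.*

*Proof.* See Appendix D. ∎

## 5. Online Algorithms for Hybrid Data Centers

We extend the model of [17] to several server pools. Pool $r$ has $M_r$ servers, its own startup cost, and a workload $a_r(t)\le M_r$. It must keep $x_r(t)\ge a_r(t)$ servers active, and they draw power $d_{r,t}(x_r(t))$. Each $d_{r,t}$ is nonnegative, nondecreasing and convex, and the total power $d$ is the sum over pools.

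There are $N$ identical generators, each with a startup cost. With $y$ of them active and grid price $p$, the energy cost of a slot is

$$\psi(y,p,d)=c_my+\min\{p,c_o\}\,d+[p-c_o]^+\,[d-Ly]^+.\tag{2}$$

The case of one pool is the data center cost minimization problem of [17].

**Theorem 5.** *For any number of pools and any nonnegative grid prices, there is a deterministic online algorithm that uses at most $2N$ generators and no extra servers, and costs at most 14 times the offline optimum with $N$ generators. If $NL\ge\sum_rd_{r,t}(M_r)$ for all $t$, the same ratio holds with only $N$ generators.*

*If instead there are unlimited fleets of $b$ generator types with a common $c_o$, and arbitrary capacities, running costs and startup costs, the ratio $(2b+3)^2$ is achievable.*

*Proof.* See Appendix E. ∎

For one pool and moderate $P_{\max}$, the bound of [17] can be smaller than 14, and it never needs extra generators.

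## 6. Related Work

Constant competitive ratios are known for provisioning identical servers [12, 14] and identical generators [13]. For $D=1$, our credit is a shifted form of the cumulative cost difference used by the CHASE algorithm of [13], and we recover its ratio of 3. Albers and Quedenfeld [1] obtain ratios linear in the number of server types that share one workload.

With divisible resources, regularization handles covering and precedence constraints [7] and multi-tier cloud networks [11]. Those ratios depend on instance parameters such as the number of variables or the capacities. General convex costs in $n$ dimensions admit ratio $O(n)$ [2, 15], and this order is optimal in every norm [9].

The closest techniques come from the $k$-server problem with extra online servers, which grew out of paging [16, 18]. On a tree, that problem corresponds to a network in which each type has one supplier, all coefficients equal one, and there are no running costs or spot purchases.

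- Bansal, Eliáš, Jeż and Koumoutsos [3] give a deterministic ratio exponential in the depth, with an analysis based on thresholds that grow geometrically from level to level.
- Buchbinder, Gupta, Molinaro and Naor [8], building on Bubeck et al. [6], give a fractional ratio linear in the depth when the online side has a constant factor more servers. The inequality behind our Lemma 2 is a weighted form of the subset constraints in those papers.
- Bienkowski, Byrka, Coester and Jeż [4] apply paging lower bounds recursively to obtain an $\Omega(\log D)$ bound on trees. Our Lemma 1 uses their recursive idea and the classical harmonic lower bound for paging [10]. Its new step is to rescale capacity at each tier, so that any excess rounds up to a whole machine.

Step 2 of CASCADE is the continuous-to-discrete reduction of Borodin, Linial and Saks [5].

## 7. Conclusions

In acyclic supply networks with one machine type per service, the worst-case cost of not knowing the future is governed by depth. With unlimited fleets it is $\Theta(D^2)$, and randomization does not change the order. With finite fleets, a guarantee depending only on $D$ becomes possible exactly at $D$-fold over-provisioning.

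Three questions remain open. At headroom $D$, our bounds leave a gap between orders $D^2$ and $D^3$. We have no matching lower bound for Theorem 4. Finally, the model includes neither energy storage nor deferrable workloads.

## Appendix A. Proof of Theorem 1

We begin with three conventions that also apply in Appendix C.

First, all prices are infinite and all running costs are zero or infinite. A schedule of finite cost therefore meets every demand and pays only for startups.

Second, inputs are drawn from finitely supported distributions. By averaging over an algorithm's random choices, it suffices to bound the expected cost of deterministic algorithms that have finite cost on every outcome.

Third, we may assume $w=0$. For general $w$, repeat each slot $w+1$ times, which leaves OPT unchanged. The configurations chosen in the first copy of each slot then form a schedule of no greater cost that uses no look-ahead.

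**Lemma 1.** *For every integer $K\ge1$ and $\eta\in(0,1)$, there is a network $G(K,\eta)$ of depth $K$ with a single type in tier $K$, called the root. There is also a random input of fixed length with no running costs, called a* call, *such that the following hold.*

*(i) Every outcome has a feasible offline schedule that keeps one root machine on and uses at most one machine of each type. Its expected startup cost outside the root, starting with those machines off, is at most $\eta$.*

*(ii) Take any deterministic online algorithm and any initial configuration. With probability at least $1-\eta$, during the call the algorithm either runs at least $K$ root machines in some slot, or pays at least $1/\eta$ for startups outside the root.*

*The root's own startup cost may be chosen freely.*

*Proof.* For $K=1$, take a single type and one slot with demand 1.

Assume the lemma for $K$. Choose $\kappa$ so that $\lambda=1+\frac12+\dots+\frac1\kappa\ge4/\eta^2$. Let $n$ be large, and put $\eta'=\eta/(2n)$. Take $\kappa+1$ copies of $G(K,\eta')$, and give each of their roots startup cost 1. Add a new root. Each machine of an old root consumes $1/\kappa$ units of the new root's service.

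The call starts with one slot of no external demand. Then, for $k=1,\dots,n$, it picks a copy $i_k$ independently and uniformly, and runs a fresh call on that copy. The other copies have no external demand meanwhile.

*Offline cost.* Cut $i_1,\dots,i_n$ greedily into maximal phases containing at most $\kappa$ distinct values. In each phase, keep $\kappa$ old roots on, including all those requested. One new root machine supports them, and each change of phase costs at most 1. Serve each inner call using (i), and afterwards switch off that copy's non-root machines. The inner calls cost at most $n\eta'\le1$ in expectation.

In an infinite request sequence, the phase lengths are independent and identically distributed. By the coupon collector formula, their mean is $\mu=(\kappa+1)\lambda$. By the elementary renewal theorem, the expected number of phases among $n$ requests is $(1+o(1))\,n/\mu$. For large $n$, the total expected cost is therefore at most $2n/\mu$.

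*Online cost.* Just before inner call $k$, let $j_k$ be the first copy with the fewest active root machines. Say that $k$ is a *hit* if $i_k=j_k$. Given the past, a hit has probability $1/(\kappa+1)$, so the number of hits is binomial. For large $n$, it is at least $n/(2\kappa+2)$ with probability at least $1-\eta/2$.

Given the past and $i_k$, the algorithm's behavior on copy $i_k$ is a deterministic online algorithm for the inner call. Hence the event in (ii) holds for all inner calls with probability at least $1-n\eta'=1-\eta/2$.

Suppose both events hold and the algorithm never runs more than $K$ machines of the new root. Then the $\kappa+1$ old roots have at most $K\kappa$ machines in total. Since the counts are integers, the root of copy $j_k$ has at most $K-1$.

At each hit, the algorithm must therefore start a machine of that root or pay at least $1/\eta'\ge1$ inside the copy. Its total cost is at least $n/(2\kappa+2)$.

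Finally, multiply all startup costs outside the new root by $\eta\mu/(2n)$. The offline bound becomes $\eta$, and the online bound becomes $\eta\lambda/4\ge1/\eta$. This gives $G(K+1,\eta)$. ∎

To prove Theorem 1, run $M$ independent calls on $G(D,\eta)$. An algorithm with headroom $D-1$ pays at least $M(1-\eta)/\eta$ in expectation. The expected optimum is at most $M\eta$ plus one root startup. Choose $\eta$ with $(1-\eta)/\eta^2>\rho$ and let $M\to\infty$. ∎

## Appendix B. Proof of Theorem 2

Assume for now that all input values are finite.

The update rules maintain $|R_s-h_s\beta_j|<\beta_j$, with $R_s=h_s\beta_j$ initially and just after each level change. A closed slice has no expenses, so credits stay nonnegative. Levels never exceed $K_s$, which gives headroom $K$. Credit is discarded only at level $K_s$, and at a rate no greater than $\mathrm{in}_s$.

Only slices with $k<W_j+1$ receive income. By induction over the tiers, only finitely many slices can be open or receive income during a slot, and their rates are bounded. Between two level changes of a slice, its credit moves by $\beta_j$. Each slot therefore has finitely many level changes.

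For tier $\ell$, define the following totals over the whole simulation.

| Symbol | Meaning |
|---|---|
| $Q_\ell$ | external payments, $\int\sum_{j:\ell(j)=\ell}q_ja_j$ |
| $O_\ell$ | discarded credit |
| $I_\ell$ | income less discarded credit |
| $E_\ell$ | expenses |
| $U_\ell$ | startup cost, counting $\beta_j$ for each level increase |

Write $O_s$ and $U_s$ for the corresponding totals of one slice, and put

$$V=\sum_{\ell=1}^D(Q_\ell-O_\ell),\qquad O=\sum_{\ell=2}^DO_\ell .$$

In each slot, the output costs no more than the time average of $f_t$ over the simulation. The outputs also form a subsequence of the simulated configurations, so their switching cost is at most $\sum_\ell U_\ell$. It suffices to bound the cost of the simulation.

**Lemma 2.** $V\le\mathrm{Op}(\boldsymbol x^*)+K\,\mathrm{Sw}(\boldsymbol x^*)$.

*Proof.* During slot $t$, call slice $(j,k)$ *marked* if $k\le x_j^*(t)$. The marked slices of type $j$ have total income rate $q_j\min\{W_j,x_j^*\}$. Let $n_i^*$ be the number of slices of type $i$ that are both marked and open. Then

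$$a_j+\sum_iA_{ij}n_i^*\le\min\{W_j,e_j(x^*)\}\le\min\{W_j,x_j^*\}+[e_j(x^*)-x_j^*]^+ .$$

Multiply by $q_j$, use $q_j\le p_j$ on the last term, add $c_jn_j^*\le c_jx_j^*$, and sum over $j$. This gives

$$\sum_jq_ja_j\le f_t(x^*(t))+\sum_{s\text{ marked}}(\mathrm{in}_s-\mathrm{out}_s).$$

Consider a maximal interval during which slice $s$ of type $j$ is marked. The integral of $\mathrm{in}_s-\mathrm{out}_s$ over it is at most $K\beta_j$ plus the credit that $s$ discards in the interval. Each such interval corresponds to one startup in $\boldsymbol x^*$. Integrating over time proves the lemma. ∎

**Lemma 3.** *For every $\ell$,*

$$\max\{U_\ell,E_\ell\}\le I_\ell\le\sum_{m\le\ell}(Q_m-O_m)\le V+O.$$

*Moreover, $I_D\le V$.*

*Proof.* Before each level increase, the slice's credit has risen by $\beta_j$ since its previous level change, or since the start. Income less discards accrues at a nonnegative rate, so $U_\ell\le I_\ell$. Final credits are nonnegative, so $E_\ell\le I_\ell$.

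The total income rate of type $j$ is at most $q_jW_j=q_ja_j+\sum_iA_{ij}n_iq_j$. The last sum is part of the expenses of lower tiers. Summing over the types in tiers $1,\dots,\ell$ gives

$$\sum_{m\le\ell}(I_m+O_m)\le\sum_{m\le\ell}Q_m+\sum_{m<\ell}E_m\le\sum_{m\le\ell}Q_m+\sum_{m<\ell}I_m .$$

Thus $I_\ell\le\sum_{m\le\ell}(Q_m-O_m)$. This sum equals $V$ for $\ell=D$, and is always at most $\sum_{m\le D}Q_m-O_1=V+O$. ∎

**Lemma 4.** *For every slice, $\int h_s(\mathrm{out}_s-\mathrm{in}_s)\le U_s-K_sO_s$.*

*Proof.* Drop the subscripts on $h,R,\beta$, and let $\Phi=hR-\beta h(h-1)/2$. Initially $\Phi=0$. Since $R\ge(h-1)\beta$, we always have $\Phi\ge0$. It changes in three ways.

- Between level changes, $d\Phi=h\,dR$.
- An increase from level $h$ occurs at $R=(h+1)\beta$, and changes $\Phi$ by $R-h\beta=\beta$.
- A decrease from level $h$ occurs at $R=(h-1)\beta$, and changes $\Phi$ by $-R+(h-1)\beta=0$.

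Hence $\int h\,dR+U_s\ge0$. Credit is discarded only at level $K_s$, so $\int h(\mathrm{in}_s-\mathrm{out}_s)=\int h\,dR+K_sO_s$. The lemma follows. ∎

**Bounding the cost.** Since $\mathrm{in}_{(j,k)}\le q_j$, the simulated spot cost of service $j$ accrues at rate

$$q_j\,(e_j(x)-x_j)\le q_ja_j+\sum_iA_{ij}x_iq_j-\sum_kh_{(j,k)}\,\mathrm{in}_{(j,k)} .\tag{3}$$

In tier 1, the middle sum vanishes and the last sum is at least the discard rate. The total spot cost of tier 1 is thus at most

$$Q_1-O_1\le V+O.\tag{4}$$

Let $F$ be the rest of the simulated operating cost, namely all running costs and the spot costs of tiers $2,\dots,D$. Sum (3) over those tiers and add the running costs. Note that

$$\sum_sh_s\,\mathrm{out}_s=\sum_ix_i\Big(c_i+\sum_jA_{ij}q_j\Big),$$

and that levels in tier 1 are at most one. With Lemma 4, we obtain

$$F\le\sum_{\ell\ge2}Q_\ell+E_1+\sum_{s\text{ above tier }1}\int h_s(\mathrm{out}_s-\mathrm{in}_s)\le\sum_{\ell\ge2}Q_\ell+E_1+\sum_{\ell\ge2}U_\ell-KO .$$

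By Lemma 3, the first two terms total at most $V+O$, and the third is at most $(D-1)V+(D-2)O$. This includes the case $D=1$, where $O=0$. Therefore

$$0\le F\le DV-(K-D+1)\,O.\tag{5}$$

Lemma 3 also gives $\sum_\ell U_\ell\le DV+(D-1)O$. Adding this to (4) and (5) yields

$$\mathrm{Cost}(\boldsymbol x^{\rm on})\le(2D+1)V+(2D-1-K)\,O .$$

By (5), $O\le DV/(K-D+1)$. Since $K\le 2D-1$, substitution gives

$$\mathrm{Cost}(\boldsymbol x^{\rm on})\le\Big(D+1+\frac{D^2}{K-D+1}\Big)V.$$

Lemma 2 completes the proof for finite inputs.

**Infinite values.** Replacing infinite values by finite ones does not change the cost of any schedule whose true cost is finite. Fix the replacements made before slot $t$. The bound just proved, applied to the first $t$ slots, then limits the modified cost of the output in slot $t$ independently of $P$.

The induction over tiers above shows that this output lies in a finite set that does not depend on $P$. Any member of that set with infinite true cost has a modified cost that tends to infinity with $P$. So the search stops, and the true and modified costs of its output agree. ∎

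## Appendix C. Proof of Theorem 3

Let $K=\lceil D/2\rceil$, and let $\Lambda=2^m$ be the largest power of two not exceeding $D/34$. Put $S=\Lambda^2$ and $\eta=1/(4KS)$. We prove a lower bound of $K\Lambda/16$, which is at least $D^2/2176$.

### C.1 The Network

The first $K$ tiers form $G(K,\eta)$. Call its root *hub 0*. Above it, in order, come block 0, hub 1, block 1, and so on up to hub $m$ and block $m$.

Each hub is a single type in its own tier, with startup cost $\eta$. Write $y_r$ for the number of active machines of hub $r$, and set $y_{m+1}=0$.

For block $r$, put $\Lambda_r=\Lambda/2^r$. The block has $H_r=8\Lambda_r$ tiers and $n_r=2\Lambda_r2^S$ *strands*

$$\sigma=(u,\omega)\in\mathbb Z_{2\Lambda_r}\times\{-1,1\}^S .$$

A strand has one type in each tier of the block, with machine counts $x_{\sigma,1},\dots,x_{\sigma,H_r}$. Every type in the block has startup cost

$$\theta_r=\frac{8^{-r}}{n_rH_r}=\frac{4^{-r}}{8\Lambda n_r}.$$

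The total depth is $K+8(2\Lambda-1)+m\le K+17\Lambda-8\le D$.

### C.2 The Input

The input consists of $M$ independent *epochs*. An epoch begins with one slot in which there is no external demand and all strand types have infinite running cost. It continues with $S$ *rounds*.

At the start of round $\tau$, draw a fair sign $\xi_\tau$. The *position* of strand $\sigma=(u,\omega)$ in block $r$ is

$$\pi_\tau(\sigma)=u+\sum_{i\le\tau}\omega_i\xi_i\pmod{2\Lambda_r},$$

with $\pi_0(\sigma)=u$. Let $\delta_\sigma\in\{-1,1\}$ be the change, in this round, of the strand's distance from 0 on the cycle.

If $\pi_\tau(\sigma)\notin\{0,\Lambda_r\}$, define the *partner* $\sigma'$ by replacing $u$ with $u+2\omega_\tau\xi_\tau$ and flipping $\omega_\tau$. This pairs up such strands. Partners have the same position in round $\tau$ and in all later rounds of the epoch. They arrive at that position from opposite sides, so $\delta_{\sigma'}=-\delta_\sigma$.

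The round consists of one fresh call on $G(K,\eta)$. Throughout the call, each block $r$ is subject to the following requirements.

- **(R1)** If $\pi_\tau(\sigma)=0$, then $x_{\sigma,d}=0$ for all $d$.
- **(R2)** If $\pi_\tau(\sigma)=\Lambda_r$, then $x_{\sigma,d}\ge y_r$ for all $d$.
- **(R3)** If $\sigma$ and $\sigma'$ are partners with $\delta_\sigma=1$, then $x_{\sigma,d+1}\ge x_{\sigma',d}$ for all $d<H_r$.
- **(R4)** If $r<m$, then $y_{r+1}\ge\frac1{n_r}\sum_\sigma x_{\sigma,H_r}$.

An infinite running cost imposes (R1). The other requirements give each type at most one lower bound, which is a nonnegative combination of counts in lower tiers. They are imposed through the coefficients $A_{ij}(t)$.

### C.3 The Offline Cost

**Lemma 5.** *An epoch can be served at expected cost at most 3, with at most one machine of each type.*

*Proof.* Keep one machine at every hub, and serve the calls by Lemma 1(i). In expectation this costs at most $(m+1+S)\eta\le1/2$.

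In round $\tau$, consider the first visit of strand $\sigma$ to $\{0,\Lambda_r\}$ among rounds $\tau,\dots,S$. If that visit exists and is to $\Lambda_r$, run one machine of each of the strand's types. Otherwise run none. Requirements (R1), (R2) and (R4) are immediate. Partners have the same present and future positions, so (R3) also holds.

After round 1, a strand is switched on in round $\tau+1$ only if $\pi_\tau(\sigma)=0$ and it next visits $\Lambda_r$ before returning to 0.

Fix the signs $\xi$ and choose $\sigma$ uniformly. Its positions form a simple random walk on the cycle with a uniform starting point. The walk is at 0 in round $\tau$ with probability $1/(2\Lambda_r)$. By the gambler's ruin formula, it then reaches $\Lambda_r$ before returning with probability at most $1/\Lambda_r$. Block $r$ therefore costs at most

$$8^{-r}\Big(1+\frac{S}{2\Lambda_r^2}\Big)=8^{-r}+2^{-r-1}.$$

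The total is at most $1/2+8/7+1<3$. ∎

### C.4 The Online Cost

Define the *movement* in slot $t$ as $\sum_j\beta_j|x_j(t)-x_j(t-1)|$. Since $x(0)=0$, total movement is at most twice the switching cost.

**Lemma 6.** *Every deterministic online algorithm has expected movement at least $3K/(8\Lambda)$ in each round.*

*Proof.* Fix round $\tau$. Let $x^-$ be the configuration in the slot before the round. Let $x^+$ be the configuration in a slot of the round where $y_0$ is largest, and write $y_r^+$ for its hub counts. Using this round's signs $\delta_\sigma$, define

$$Z_r(x)=\sum_{\sigma\text{ in block }r}\delta_\sigma\sum_{d=1}^{H_r}x_{\sigma,d}.$$

The movement of the strand types during the round is at least

$$\sum_r\theta_r\big(Z_r(x^+)-Z_r(x^-)\big).$$

*Before the round.* Condition on the past. This fixes $x^-$ and leaves $\xi_\tau$ uniform.

- A strand with $\pi_{\tau-1}(\sigma)=0$ has no active machines in $x^-$, by (R1) or by the epoch's first slot.
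- A strand with $\pi_{\tau-1}(\sigma)=\Lambda_r$ has $\delta_\sigma=-1$.
- Every other strand has $\mathbb E\,\delta_\sigma=0$.

Hence $\mathbb E\,Z_r(x^-)\le0$.

*During the round.* We bound $Z_r(x^+)$ for every outcome.

- Strands at position 0 contribute nothing, by (R1).
- There are $n_r/(2\Lambda_r)$ strands at position $\Lambda_r$, all with $\delta_\sigma=1$. By (R2), they contribute at least $H_rn_ry_r^+/(2\Lambda_r)=4n_ry_r^+$.
- By (R3), a pair with $\delta_\sigma=1$ contributes at least $-x^+_{\sigma',H_r}$. For $r<m$, all pairs together contribute at least $-n_ry_{r+1}^+$, by (R4). Block $m$ has no pairs, since $\Lambda_m=1$.

Thus $Z_r(x^+)\ge n_r(4y_r^+-y_{r+1}^+)$, and the sum over blocks telescopes:

$$\sum_{r=0}^m\theta_rZ_r(x^+)\ge\frac1{8\Lambda}\sum_{r=0}^m4^{-r}\big(4y_r^+-y_{r+1}^+\big)=\frac{y_0^+}{2\Lambda}.$$

Let $C$ be the startup cost paid during the round in $G(K,\eta)$ outside its root. The expected movement is then at least $\mathbb E[\,y_0^+/(2\Lambda)+C\,]$.

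Apply Lemma 1(ii), conditioned on the past and on $\xi_\tau$. With probability at least $1-\eta\ge3/4$, either $y_0^+\ge K$ or $C\ge1/\eta\ge K/(2\Lambda)$. The lemma follows. ∎

Over $M$ epochs, the expected online cost is at least

$$\frac12\cdot MS\cdot\frac{3K}{8\Lambda}=\frac{3MK\Lambda}{16},$$

while the expected optimum is at most $3M$. Letting $M\to\infty$ proves Theorem 3. ∎

## Appendix D. Proof of Theorem 4

Run CASCADE with $K_s=K=2B+1$ in every tier. Define $q$ and $W$ for each service as before, with $q$ equal to the spot price when demand exceeds the total supply, and zero otherwise. Slice $(j,k)$ of each producer receives income at rate

$$q\min\{L_j,[W-(k-1)L_j]^+\}.$$

Lemma 2 still holds, because $\sum_j\min\{W,L_jx_j^*\}\ge\min\{W,\sum_jL_jx_j^*\}$. Lemma 4, the bounds $U_\ell,E_\ell\le I_\ell$, and the termination arguments are unchanged.

Let $Q=\sum_\ell Q_\ell$ and $U=\sum_\ell U_\ell$. Put $B_{D+1}=0$ and $B_\ell=b_\ell(1+B_{\ell+1})$. This sequence decreases in $\ell$, and $B_1=B$.

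The producers of a service in tier $\ell$ receive income at total rate at most $b_\ell qW$. Weighting that tier by $1+B_{\ell+1}$ gives

$$\sum_\ell(1+B_{\ell+1})I_\ell\le BQ+\sum_\ell B_{\ell+1}E_\ell\le BQ+\sum_\ell B_{\ell+1}I_\ell .$$

Hence $U\le\sum_\ell I_\ell\le BQ$.

Each slice of type $j$ has income rate at most $qL_j$, so the analogue of (3) holds for every service. Summing it over all services, adding the running costs and applying Lemma 4 bounds the operating cost by $Q+U-K\sum_\ell O_\ell$. The total cost is therefore at most

$$(2B+1)Q-K\sum_\ell O_\ell=KV\le K^2\,\mathrm{OPT}.\qquad∎$$

## Appendix E. Proof of Theorem 5

We build a network of depth 2, slicing the servers as in [17]. Server $i$ of pool $r$ becomes a type in tier 1, with fleet size 1 and the pool's startup cost. Put $\Delta=d_{r,t}(i)-d_{r,t}(i-1)$. In slot $t$, this type has:

- external demand $\min\{1,[a_r(t)-i+1]^+\}$ and an infinite spot price;
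- running cost $\min\{p(t),c_o\}\,\Delta$;
- consumption $\Delta/L$ of the generator service.

The generators form one type in tier 2, with fleet size $N$ and their given startup cost. Its running cost is $c_m$, its spot price is $L[p(t)-c_o]^+$, and its external demand is $\sum_rd_{r,t}(0)/L$. Let

$$C_0=\sum_t\min\{p(t),c_o\}\sum_rd_{r,t}(0)\ge0 .$$

Given a data center schedule, activate the lowest-numbered servers in each pool. By (2), the resulting network schedule costs exactly $C_0$ less.

Conversely, given a network schedule of finite cost, let $x_r(t)$ be the number of types in pool $r$ that have an active machine. This meets the workload and does not increase the switching cost. By convexity, the increments $\Delta$ are nondecreasing in $i$, so the true power is at most the power charged in the network. Since $\psi$ is nondecreasing in $d$, the data center cost is at most the network cost plus $C_0$.

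Any ratio $\rho\ge1$ for the network therefore transfers to the data center. Theorem 2 with $D=K=2$ gives ratio 14 with at most $2N$ generators.

If $NL\ge\sum_rd_{r,t}(M_r)$ for all $t$, replace $y(t)$ by $\min\{y(t),N\}$. This creates no additional shortfall and increases no cost.

For $b$ generator types with a common $c_o$, use the same reduction with power as a single service that has $b$ producers. Theorem 4 applies with $b_1=1$ and $b_2=b$, so $B=b+1$ and the ratio is $(2b+3)^2$. ∎
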